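# How Full Is a Bottleneck? On Fair Sharing with Nonlinear Resource Usage

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolev, Feitelson, Halpern, Kupferman and Linial call an allocation fair if each user receives either his whole request or his entitlement on some bottleneck. In their definition a bottleneck is a resource used to exactly 100% of its capacity. We ask whether anything changes if 99% also counts. When usage is proportional to throughput, the problem is tractable either way. We show that when usage is a convex piecewise-linear function of throughput, the two definitions behave very differently.

Call a user's *claim* the throughput he could reach without exceeding his entitlement on any bottleneck. If bottlenecks must be completely full, then for every fixed $\rho>3/4$ it is PPAD-complete to give all users a fraction $\rho$ of their claims. If a utilization of $1-\varepsilon$ suffices, then for every fixed $\varepsilon>0$ all users can be given a fraction $1-\varepsilon$ of their claims in polynomial time, for any number of users and resources. The best guarantee previously available was the fraction $1/2$ obtained from Nash welfare. The running time cannot be made polynomial in $1/\varepsilon$ unless PPAD = P.

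## 1. Introduction

Suppose that several users share a CPU, a disk and a network link, and that each is entitled to an agreed fraction of the system. When may one of them reasonably complain? Dolev et al. [6] proposed that we look only at the *bottlenecks*. A user who already holds his entitlement on one bottleneck has no case, since he could run faster only by taking more of that resource from others.

But when is a resource a bottleneck? The formal definition requires its load to equal its capacity. An operator would be less strict, and would surely include a disk that is busy 99% of the time. This looks like a matter of rounding. In the model of [6], where a user's consumption of every resource is proportional to his throughput, it has no effect on tractability, because even the strict version reduces to convex programming [10].

Usage is often not proportional, however. A service may leave the disk alone until its working set outgrows its cache, and contention may make each further request more costly than the last. We therefore let usage be a convex piecewise-linear function of throughput. Fair allocations still exist [10], but no general efficient algorithm for finding them is known.

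Our goal is to show that in this setting the meaning of "full" decides how much fairness can be computed. We measure fairness by the fraction of his claimed throughput that each user is guaranteed. The results are as follows, with $\rho$ and $\varepsilon>0$ fixed except in the last row.

| Utilization of a bottleneck | Fraction of claim | Complexity |
|---|---|---|
| $1$ | any $\rho<1/2$ | polynomial (essentially [8]) |
| $1$ | any $\rho>3/4$ | PPAD-complete (Theorem 8) |
| at least $1-\varepsilon$ | $1-\varepsilon$ | polynomial (Theorem 3) |
| at least $1-\varepsilon$ | $1-\varepsilon$, with $\varepsilon$ in the input | PPAD-complete (Theorem 10) |

Thus, unless PPAD = P, an algorithm cannot promise users 76% of their claims when bottlenecks must be 100% full. Yet it can promise them 99% when bottlenecks must be 99.99% full.

The approximation scheme does not search for market prices. It uses two features of the definition in [6]: one bottleneck is enough to answer a complaint, and a user's entitlement is the same on every resource. We guess the total load that users generate within their entitlements, and divide the remaining capacity by convex programming. Perhaps surprisingly, polynomially many guesses suffice, although each guess has one coordinate per resource.

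## 2. Prior Work

We first recall what is known about bottleneck-based fairness, and then describe the sources of our tools.

Dolev et al. [6] introduced the definition as an alternative to dominant resource fairness [9], and proved existence for proportional usage. They left open both efficient computation and the treatment of nonlinear usage. Zeldes and Feitelson [15] studied an on-line scheduler based on the definition, and Bonald and Roberts [1] considered a stricter variant.

The closest work is that of Gutman and Nisan [10]. They observed that a Fisher market equilibrium, with entitlements as budgets, yields a fair allocation. For proportional usage this gives a polynomial algorithm. For continuous, strictly monotonic, perfectly complementary utilities, which capture nonlinear usage, it gives existence only.

Convex usage corresponds to concave utility. For concave utilities, Garg, Tao and Végh [8] showed that maximizing Nash welfare gives a market outcome in which each agent gets at least half of the best utility he can afford. Their argument gives each user half of his claim, and we know of no better earlier guarantee. In markets, relaxing both the optimality of bundles and the clearing condition need not help. Deligkas et al. [5] proved hardness for small constant relaxations of both, assuming the PCP-for-PPAD conjecture. Their utilities are additive across goods, so that result does not cover our model.

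Enumerating a short list of candidates for a fixed point is a familiar idea in games [13], especially games in which a player sees only aggregate behavior [4]. We generate our list by the iterative argument behind weak regularity [7], in the multiplicative form used by Hardt and Rothblum [11]. What is specific to our setting is the division of load that produces a suitable aggregate, and the stability of the response to it.

Our lower bounds start from results of Mehta [14] and of Chen, Deng and Teng [2]. They pass through complementarity problems with nonnegative matrices, as does the hardness proof for Leontief exchange economies in [3].

## 3. Sharing Resources with Nonlinear Usage

There are $N$ users and $m$ resources, each of capacity 1. User $i$ has an entitlement $e_i>0$, where $\sum_i e_i=1$. An allocation is a vector $x\in[0,1]^N$, where $x_i$ is the throughput of user $i$ as a fraction of what he requested. At throughput $s$ he uses an amount $w_{ij}(s)$ of resource $j$.

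> **Convex Usage Assumption.** Each $w_{ij}:[0,1]\to[0,\infty)$ is continuous, convex and piecewise linear, with $w_{ij}(0)=0$.

These functions are nondecreasing. They are given explicitly by rational data, and a full request may exceed the capacity of a resource. The model of [6] is the case $w_{ij}(s)=r_{ij}s$. The *load* on resource $j$ is $L_j(x)=\sum_i w_{ij}(x_i)$, and $x$ is *feasible* if all loads are at most 1.

How fast may user $i$ run on the strength of his entitlement? On resource $j$ the answer is
$$\theta_{ij}=\max\{s\in[0,1]: w_{ij}(s)\le e_i\}>0 .$$
Given a set $J$ of bottlenecks, his *claim* is
$$\theta_i(J)=\min\big(\{1\}\cup\{\theta_{ij}:j\in J\}\big).$$
For a threshold $\beta\le 1$, let $J_\beta(x)=\{j:L_j(x)\ge\beta\}$.

> **Fairness Definition.** A feasible allocation $x$ is *$(\rho,\beta)$-fair* if $x_i\ge\rho\,\theta_i(J_\beta(x))$ for every user $i$.

For $\rho=\beta=1$, this says that either $x_i=1$ or $w_{ij}(x_i)\ge e_i$ on some full resource $j$. That is exactly the "no justified complaints" condition of [6]. Lowering either parameter weakens the requirement.

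Note that $\rho$ measures a loss in throughput, as is usual for approximate equilibria [5, 8]. When usage is steep, a small loss in throughput can correspond to a large loss in units of a resource.

The obvious approach is to maximize the Nash welfare
$$W(x)=\sum_i e_i\ln x_i ,$$
which gives a fair allocation when usage is proportional. To see what goes wrong in general, consider one resource and two users with $e_1=0.1$ and $e_2=0.9$. Let $w_{11}(s)=\frac29(s-\frac12)^+$ and $w_{21}(s)=s$, where $t^+=\max(t,0)$. The maximum is at $x=(\frac12,1)$. The resource is full and User 1 holds none of it, although his claim is $0.95$. Lowering $\beta$ does not help this allocation, since the only resource is already a bottleneck.

## 4. Properties of Fair Allocations

We record two facts that provide a baseline. The first places the existence theorem of [10] in PPAD.

A *linear circuit* is built from rational constants, addition, maximum, and multiplication by rational constants. Etessami and Yannakakis [12] proved that finding an exact fixed point of a map $[0,1]^N\to[0,1]^N$ given by such a circuit is in PPAD.

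**Proposition 1.** *A $(1,1)$-fair allocation exists, and finding one is in PPAD.*

*Proof.* Let $D_i(x)=\min_j\max\{1-L_j(x),\ \theta_{ij}-x_i\}$. Map each $x_i$ to $x_i+D_i(x)$, truncated to $[0,1]$. This map is computed by a linear circuit. Let $x$ be a fixed point.

If $L_j(x)>1$, then some user has $w_{ij}(x_i)>e_i$. For this user $x_i>\theta_{ij}>0$ and $D_i(x)<0$, a contradiction. So $x$ is feasible. If $x_i<1$, then $D_i(x)\le0$, so some resource has $L_j(x)=1$ and $x_i\ge\theta_{ij}$. ∎

The second fact is the argument of [8]. We discretize the logarithm so that the computed bottlenecks are exactly full.

**Proposition 2.** *For every fixed $\rho<1/2$, a $(\rho,1)$-fair allocation can be found in polynomial time.*

*Proof.* Fix a rational $\gamma\in(0,1]$ with $1/(2+\gamma)\ge\rho$. Put $s_0=\frac14\min_{i,j}\theta_{ij}$ and $s_k=(1+\gamma)^ks_0$. Let $\varphi$ be the concave function with $\varphi(0)=0$, slope $1/s_0$ on $[0,s_0]$, and slope $1/s_k$ on $[s_{k-1},s_k]$. Maximizing $\sum_ie_i\varphi(x_i)$ over feasible allocations is a linear program of polynomial size.

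At an optimum $x$, duality gives prices $p_j\ge0$, supported on $J_1(x)$, such that $x_i$ maximizes $e_i\varphi-C_i$ on $[0,1]$, where $C_i=\sum_jp_jw_{ij}$. If $x_i>0$, comparing left derivatives gives
$$C_i(x_i)\le x_iC_i'(x_i-)\le e_i .$$
Hence $\sum_jp_j=\sum_iC_i(x_i)\le1$.

Let $\theta=\theta_i(J_1(x))$, so that $C_i(\theta)\le e_i$, and suppose that $x_i<\theta$. Comparing right derivatives gives
$$e_i\ge(\theta-x_i)\,C_i'(x_i+)\ge\frac{e_i(\theta-x_i)}{(1+\gamma)\max(x_i,s_0)} .$$
Thus $\theta\le(2+\gamma)\max(x_i,s_0)$. Since $\theta\ge4s_0$, we conclude that $x_i\ge\theta/(2+\gamma)$. ∎

Finally, raising a coordinate of a $(\rho,\beta)$-fair allocation preserves fairness as long as it preserves feasibility, because new bottlenecks only lower claims. Raising each coordinate in turn as far as possible therefore makes the allocation Pareto optimal at no cost in fairness.

## 5. Bottlenecks That Are Almost Full

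In this section we prove our main algorithmic result.

**Theorem 3.** *For convex piecewise-linear usage and every rational $\varepsilon\in(0,\frac12]$, a Pareto optimal $(1-\varepsilon,1-\varepsilon)$-fair allocation can be found in time*
$$(2m)^{O(\varepsilon^{-10}\log(1/\varepsilon))}\cdot\mathrm{poly}(\text{input size}).$$

We first treat a fixed number of resources, which shows the main idea. The general case is completed in Section 5.4.

### 5.1 Splitting the Load

Put $t_{ij}=(1-\varepsilon)\theta_{ij}$. Once $x_i\ge t_{ij}$, resource $j$ answers the complaint of user $i$, provided that it is a bottleneck. We split usage at this point into a *base* part and an *excess* part:
$$a_{ij}(s)=w_{ij}(\min(s,t_{ij})),\qquad b_{ij}(s)=\big(w_{ij}(s)-w_{ij}(t_{ij})\big)^+ .$$
Write $A_j(x)=\sum_ia_{ij}(x_i)$ and $B_j(x)=\sum_ib_{ij}(x_i)$, so that $L_j=A_j+B_j$.

The function $b_{ij}$ is convex and nondecreasing, and it vanishes on $[0,t_{ij}]$. In particular,
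$$B_j(x/\lambda)\le B_j(x)/\lambda\qquad\text{for }\lambda\ge1. \tag{1}$$

The function $a_{ij}$ need not be convex, but it is small and changes slowly. For $s,s'>0$, let $d(s,s')=|s-s'|/\max(s,s')$. Then
$$0\le a_{ij}\le(1-\varepsilon)e_i,\qquad |a_{ij}(s)-a_{ij}(s')|\le\frac{e_i}{\varepsilon}\,d(s,s'). \tag{2}$$
The first bound follows from convexity and $w_{ij}(0)=0$. For the second, convexity bounds the slope of $w_{ij}$ on $[0,t_{ij}]$ by $e_i/(\theta_{ij}-t_{ij})=e_i/(\varepsilon\theta_{ij})$. Moreover, for $s\le s'$ we have $\min(s',t_{ij})-\min(s,t_{ij})\le t_{ij}(1-s/s')$.

### 5.2 Proof Structure

A *forecast* is a vector $c\in\mathcal C=[0,1-\varepsilon]^m$, which we think of as a guess of the base loads. By (2), $A(x)\in\mathcal C$ for every $x$. Given $c$, we reserve the forecast load and a margin of $\varepsilon/2$, and offer the rest for excess usage:
$$P(c)=\{x\in[0,1]^N:\ B_j(x)\le1-\varepsilon/2-c_j\ \text{ for all }j\}.$$
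This is a polytope. The capacities that define it are at least $\varepsilon/2$, and it contains the point $(t,\dots,t)$, where $t=\min_{i,j}t_{ij}>0$. Let $X(c)$ be the unique maximizer of $W$ on $P(c)$. The first-order optimality condition is
$$\sum_ie_i\,\frac{y_i}{X_i(c)}\le1\qquad\text{for all }y\in P(c). \tag{3}$$

**Definition.** An *$\eta$-response* to $c$ is a point $y\in P(c)$ such that $W(y)\ge W(X(c))-\eta$ and no single coordinate of $y$ can be increased within $P(c)$.

An $\eta$-response can be computed in time polynomial in the size of the data and in $1/\eta$. Indeed, (3) gives $X_i(c)\ge e_it$. On $[e_it,1]$ we approximate the logarithm to within $\eta/2$ by a concave piecewise-linear function, and solve the resulting linear program. We then raise each coordinate in turn as far as possible.

The proof consists of four lemmas. A response that confirms its forecast is fair (Lemma 4). A small change in the forecast causes a small change in the base loads, independently of $N$ and $m$ (Lemma 5), so some forecast $c^*$ is confirmed exactly. The response to $c^*$ can be rounded to short menus that we can compute in advance (Lemma 6). Finally, all choices from these menus are approximated by a short list of forecasts (Lemma 7).

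### 5.3 The Case of Few Resources

**Lemma 4.** *If $y$ is an $\eta$-response to $c$ and $\|A(y)-c\|_\infty\le\varepsilon/2$, then $y$ is $(1-\varepsilon,1-\varepsilon)$-fair.*

*Proof.* For every $j$ we have $L_j(y)\le(c_j+\varepsilon/2)+(1-\varepsilon/2-c_j)=1$, so $y$ is feasible.

Suppose that $y_i<1$. Since $y_i$ cannot be increased, there is a $j$ such that $B_j(y)=1-\varepsilon/2-c_j$ and $b_{ij}(s)>b_{ij}(y_i)$ for all $s>y_i$. The first property gives $L_j(y)\ge1-\varepsilon$. The second gives $y_i\ge t_{ij}=(1-\varepsilon)\theta_{ij}$. ∎

**Lemma 5.** *Let $c,c'\in\mathcal C$ satisfy $\|c-c'\|_\infty\le\eta$, and let $y$ be an $\eta$-response to $c'$. Then*
$$\|A(y)-A(X(c))\|_\infty\le\sqrt{10\eta/\varepsilon^3}.$$

*Proof.* Write $x=X(c)$, $r_i=y_i/x_i$ and $\lambda=1+2\eta/\varepsilon$. Corresponding capacities of $P(c)$ and $P(c')$ differ by a factor of at most $\lambda$. So (1) gives $y/\lambda\in P(c)$ and $x/\lambda\in P(c')$.

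The first inclusion and (3) give $\sum_ie_ir_i\le\lambda$. The second gives $W(y)\ge W(x)-\ln\lambda-\eta$, that is, $\sum_ie_i\ln r_i\ge-\ln\lambda-\eta$. Therefore
$$\sum_ie_i(r_i-1-\ln r_i)\le(\lambda-1)+\ln\lambda+\eta\le5\eta/\varepsilon .$$
For every $r>0$,
$$r-1-\ln r=\int_1^r\frac{s-1}{s}\,ds\ge\frac{(r-1)^2}{2\max(1,r)}\ge\frac{d(r,1)^2}{2}.$$
Since $\sum_ie_i=1$, the Cauchy–Schwarz inequality yields $\sum_ie_i\,d(x_i,y_i)\le\sqrt{10\eta/\varepsilon}$. The lemma now follows from (2). ∎

The point $X(c')$ is an $\eta$-response to $c'$ for every $\eta>0$. Lemma 5 therefore shows that $c\mapsto A(X(c))$ is a continuous map from $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point. From now on we fix
$$c^*=A(x^*),\qquad x^*=X(c^*),\qquad \eta=\varepsilon^5/160 .$$
If $\|c-c^*\|_\infty\le\eta$, then every $\eta$-response $y$ to $c$ satisfies
$$\|A(y)-c\|_\infty\le\varepsilon/4+\eta\le\varepsilon/2, \tag{4}$$
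and so is fair by Lemma 4.

Fairness can be checked directly. It is thus enough to produce a list of forecasts of which one is within $\eta$ of $c^*$. When $m$ is fixed, a grid of spacing $\eta$ in $\mathcal C$ will do.

### 5.4 Proof of Theorem 3

For general $m$ the grid is too large. However, $c^*$ is an entitlement-weighted average of bounded vectors, one for each user, and this makes it much easier to describe.

**Lemma 6.** *In time polynomial in the input size and $1/\varepsilon$, we can compute for each user $i$ a menu $s_{i1},\dots,s_{iQ}\in(0,1]$, with $Q=O((\varepsilon\eta)^{-2})$, such that some allocation $\hat x$ chosen from the menus satisfies $\|A(\hat x)-c^*\|_\infty\le\eta/2$.*

*Proof.* Compute a 1-response $y$ to the forecast $0$, and put $r_i=y_i/x_i^*$. Since $P(c^*)\subseteq P(0)$, we have $\sum_ie_i\ln r_i\ge-1$. By (1) we have $(\varepsilon/2)y\in P(c^*)$, so (3) gives $\sum_ie_ir_i\le2/\varepsilon$. Consequently
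$$\sum_ie_i|\ln r_i|=2\sum_ie_i(\ln r_i)^+-\sum_ie_i\ln r_i\le\frac4\varepsilon+1\le\frac5\varepsilon .$$
Let $R=20/(\varepsilon\eta)$, and call user $i$ *exceptional* if $|\ln r_i|>R$. The exceptional users have total entitlement at most $\eta/4$.

Put $\gamma=\varepsilon\eta/4$ and $H=\lceil2R/\gamma\rceil$, so that $H\ln(1+\gamma)\ge R$. The menu of user $i$ consists of the $Q=2H+1$ numbers
$$\min\{1,\ (1+\gamma)^ky_i\},\qquad -H\le k\le H .$$
If $i$ is not exceptional, his menu contains a number $\hat x_i$ with $d(\hat x_i,x_i^*)\le\gamma$. For exceptional users, choose $\hat x_i$ from the menu arbitrarily. By (2), the first group changes each base load by at most $\gamma/\varepsilon=\eta/4$, and the second by at most $\eta/4$. ∎

There are still $Q^N$ ways to choose from the menus. The next lemma removes the dependence on $N$.

**Lemma 7.** *Let $\xi=\eta/2$ and $T=\lceil2\ln Q/\xi^2\rceil$. We can compute a list of at most $(2m)^{T+1}$ forecasts such that, for every allocation $\hat x$ chosen from the menus, some forecast on the list is within $\xi$ of $A(\hat x)$ in the maximum norm. Each forecast takes time polynomial in the input size and $1/\varepsilon$.*

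*Proof.* A *test* is one of the $2m$ arrays $f=(f_{iq})$ of the form
$$f_{iq}=a_{ij}(s_{iq})/e_i\qquad\text{or}\qquad f_{iq}=1-a_{ij}(s_{iq})/e_i$$
for some resource $j$. Its entries lie in $[0,1]$. A sequence of tests $f^1,\dots,f^k$ defines a probability distribution $\mu_i$ on each menu, and a forecast $c\in\mathcal C$, by
$$\mu_{iq}\ \propto\ \prod_{l=1}^k(1+\xi f^l_{iq}),\qquad c_j=\sum_i\sum_q\mu_{iq}\,a_{ij}(s_{iq}).$$
Our list contains the forecasts of all sequences of length at most $T$.

Given $\hat x$, write $\hat x_i=s_{i,q(i)}$, and consider
$$\Psi=\sum_ie_i\ln\mu_{i,q(i)}.$$
For the empty sequence $\Psi=-\ln Q$, and always $\Psi\le0$. Suppose that the current forecast differs from $A(\hat x)$ by more than $\xi$ in some coordinate. Then one of the two tests for this coordinate satisfies
$$\sum_ie_i\big(f_{i,q(i)}-\bar f_i\big)>\xi,\qquad\text{where }\bar f_i=\sum_q\mu_{iq}f_{iq}.$$
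Appending this test multiplies $\mu_{i,q(i)}$ by $(1+\xi f_{i,q(i)})/(1+\xi\bar f_i)$. Since $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$, this increases $\Psi$ by more than $\xi^2-\xi^2/2=\xi^2/2$. So after at most $T$ such steps, the forecast is within $\xi$ of $A(\hat x)$. ∎

By Lemmas 6 and 7, the list contains a forecast within $\eta$ of $c^*$. The algorithm computes an $\eta$-response to every forecast on the list and keeps one that is fair, which exists by (4). It then raises this allocation to a Pareto optimal one, as in Section 4. Since $T=O(\varepsilon^{-10}\log(1/\varepsilon))$, Theorem 3 follows. ∎

## 6. Bottlenecks That Are Completely Full

The band of utilizations between $1-\varepsilon$ and $1$ absorbed the error in the forecast. We now show that the band cannot be removed, even if users accept a substantial loss.

**Theorem 8.** *For every fixed $\rho\in(3/4,1]$, finding a $(\rho,1)$-fair allocation is PPAD-complete. This holds even when all entitlements are equal and every usage function is convex with at most two linear pieces.*

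Membership follows from Proposition 1. For hardness, we give each user one resource of his own, and make sure that no other resource can answer his complaint. His own resource must then be full, which is an equation.

### 6.1 Fairness as a System of Equations

Let $\frac12<\rho<1$ and $0<\sigma<2\rho-1$, and put
$$\omega=(1+\sigma)/\rho-1 .$$
Take a vector $h\in[0,\sigma]^N$ and a nonnegative $N\times N$ matrix $G$ with zero diagonal such that
$$\omega\,G_{ik}<1/N\qquad\text{for all }i,k. \tag{5}$$
Define an instance with $N$ users, $N$ resources, entitlements $1/N$, and usage
$$w_{ii}(s)=\frac{2s}{1+h_i},\qquad w_{ki}(s)=\frac{G_{ik}\,(2s-1)^+}{1+h_i}\quad(k\ne i).$$

**Lemma 9.** *Let $x$ be $(\rho,1-\delta)$-fair in this instance, where $\delta\ge0$, and put $z_i=(2x_i-1)^+$. Then for every $i$,*
$$z_i+(Gz)_i\ge h_i-2\delta,\qquad\text{and}\qquad z_i+(Gz)_i\le h_i\ \text{ if }z_i>0 .$$
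*In particular, if $\delta=0$ then $z=(h-Gz)^+$.*

*Proof.* Feasibility of resource $i$ says that $2x_i+(Gz)_i\le1+h_i$. This gives the second inequality. It also gives $x_i\le(1+\sigma)/2<\rho$.

Since $x_i<\rho$, fairness requires a resource $j$ with $L_j(x)\ge1-\delta$ and $x_i/\rho\ge\theta_{ij}$. For $j\ne i$, however, (5) gives
$$w_{ij}(x_i/\rho)\le G_{ji}\,\omega<1/N .$$
As $x_i/\rho<1$, this implies $x_i/\rho<\theta_{ij}$. So $j=i$, and $2x_i+(Gz)_i\ge(1-\delta)(1+h_i)$. The first inequality follows because $h_i\le1$. ∎

Condition (5) explains the number $3/4$. As $\sigma\to0$, a group with total entitlement $\alpha$ may enter another user's equation with total weight approaching $\alpha\rho/(1-\rho)$. We need three groups of weight 1 each, which is possible when $\rho/(1-\rho)>3$. Their equations will nearly coincide, leaving two almost free dimensions. A few additional users will determine the position in these dimensions through extremely small loads.

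### 6.2 Proof of Theorem 8

Mehta [14, Theorem 14] proved that it is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a linear circuit. We reduce from this problem. We may assume that $\rho$ is rational and less than 1. Fix a rational $\sigma\in(0,\frac12)$ for which $\omega<1/3$.

*The circuit.* For $u\in[0,4]^2$, let $\bar u=(\min(u_1,1),\min(u_2,1))$, and define three nonnegative functions
$$\pi_0(u)=1,\qquad \pi_a(u)=1+u_a-F_a(\bar u)\quad(a=1,2).$$
We claim that they can be computed by a sequence of polynomial size of the form
$$v_1=u_1,\quad v_2=u_2,\quad v_k=\Big(\alpha_k-\sum_{l<k}\alpha_{kl}v_l\Big)^+\quad(3\le k\le K), \tag{6}$$
in which all constants are nonnegative and $\pi_a=v_{k(a)}$ for some indices $k(a)\ge3$.

Indeed, the identity $\max(f,g)=f+(g-f)^+$ gives such a sequence with constants of arbitrary sign. The outputs can be included in it because they equal their positive parts. On $[0,4]^2$, all values are bounded by a computable number $M$ of polynomial length. After each $v_l$, insert the new value $(M-v_l)^+=M-v_l$. Wherever $v_l$ enters with a positive coefficient, substitute $M$ minus this new value. If some $\alpha_k$ is now negative, then $v_k$ is identically zero, and we may replace $\alpha_k$ by 0. This proves the claim.

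*The users.* Choose an integer $D>\omega K/(1-3\omega)$ of size $O(K)$. We create three *teams* $a=0,1,2$ of $D$ users each, and one *gate user* for each $k=3,\dots,K$. Thus $N=3D+K-2$ and $\omega N<D$. The members of team $a$ have variables $z_{a,1},\dots,z_{a,D}$, whose average we denote by $z_a$. Gate user $k$ has the variable $z_k$.

Let $\Gamma\ge1$ bound all the constants in (6). Put $\lambda=1/(N\Gamma)$ and $\nu=\sigma/4$. Let $\ell(1)=\ell(2)=0$ and $\ell(k)=k$ for $k\ge3$. The system $z=(h-Gz)^+$ consists of the equations
$$z_k=\Big(\nu\lambda^k\alpha_k-\sum_{1\le l<k}\lambda^{k-\ell(l)}\alpha_{kl}\,z_l\Big)^+\qquad(3\le k\le K), \tag{7}$$
$$z_{a,r}=\Big(4\nu-\sum_{a'\in\{0,1,2\}\setminus\{a\}}z_{a'}-\lambda^{K+1-k(a)}z_{k(a)}\Big)^+\qquad(a=0,1,2;\ 1\le r\le D). \tag{8}$$
The constant terms lie in $[0,\sigma]$, and no variable appears on the right of its own equation. Every entry of $G$ either equals $1/D$ or is at most $1/N$, so (5) holds. All numbers have polynomial length. By Lemma 9, a $(\rho,1)$-fair allocation of the resulting instance gives a solution of (7) and (8).

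*Recovering the fixed point.* The right side of (8) does not depend on $r$, so $z_{a,r}=z_a\le4\nu$. Put $u=(z_1,z_2)/\nu\in[0,4]^2$. Induction on (7) shows that $z_k=\nu\lambda^{\ell(k)}v_k(u)$ for $1\le k\le K$. Hence the last term in (8) is $\tau\pi_a(u)$, where $\tau=\nu\lambda^{K+1}$.

Writing $S=z_0+z_1+z_2$, equation (8) becomes
$$S+\tau\pi_a(u)\ge4\nu,\qquad\text{with equality if }z_a>0 .$$
So every team with $z_a>0$ minimizes $\pi_a(u)$ among the three teams.

Let $a\in\{1,2\}$. If $z_a>0$, then $\pi_a(u)\le\pi_0(u)$, which says that $u_a\le F_a(\bar u)$. If $z_a=0$, the same inequality is trivial. Thus $u\in[0,1]^2$ and $u\le F(u)$.

It follows that $z_1+z_2\le2\nu$, whereas $S\ge4\nu-\tau\ge3\nu$. So $z_0>0$. This gives $\pi_0(u)\le\pi_a(u)$ for $a=1,2$, that is, $u\ge F(u)$. Hence $u=F(u)$. ∎

### 6.3 Dependence on the Accuracy

The same construction shows that Theorem 3 cannot be improved to a fully polynomial scheme unless PPAD = P.

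**Theorem 10.** *Finding a $(1-\varepsilon,1-\varepsilon)$-fair allocation with $\varepsilon=1/(64N^2)$ is PPAD-complete, even for equal entitlements and convex usage functions with at most two linear pieces.*

*Proof.* Membership again follows from Proposition 1. Chen, Deng and Teng [2] proved that it is PPAD-hard to find a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$. Rescale the payoffs affinely from $[0,1]$ to $[\frac12,1]$, obtaining matrices $U$ and $V$. Put $N=2n$ and form the usual symmetrization
$$Y=\begin{pmatrix}0&U\\V^{\mathsf T}&0\end{pmatrix}.$$
Take $\sigma=1/(4N)$, $\rho=1-\sigma$, $h_i=\sigma$, and $G_{ik}=1-Y_{ik}$ for $i\ne k$. Then $\omega=2/(4N-1)<1/N$, so (5) holds. A $(1-\varepsilon,1-\varepsilon)$-fair allocation is also $(\rho,1-\varepsilon)$-fair, so Lemma 9 applies with $\delta=\varepsilon$.

With $S=\sum_iz_i$, we have $z_i+(Gz)_i=S-(Yz)_i$. The lemma gives $S\ge\sigma-2\varepsilon\ge\sigma/2$. It also gives $(Yz)_i\ge(Yz)_k-2\varepsilon$ for all $k$ whenever $z_i>0$. So every strategy in the support of $y=z/S$ is within
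$$\zeta=4\varepsilon/\sigma=1/(4N)\le1/8$$
of a best response to $y$.

Let $p$ and $q$ be the masses that $y$ puts on rows and on columns, so $p+q=1$. Against $y$, every row earns at most $q$ and every column earns at least $p/2$. If $p>0$, then $q\ge p/2-\zeta$, and so $q\ge1/4$. If $p=0$, then $q=1$. By symmetry, $p\ge1/4$ as well.

Normalizing the two halves of $y$ therefore gives a $4\zeta$-approximate equilibrium of $(U,V)$. In the original game its error is at most $8\zeta=1/n$. ∎

## 7. Conclusions

With convex piecewise-linear usage, the threshold at which a resource counts as a bottleneck determines how well fairness can be approximated. If the threshold is exactly 100%, then guaranteeing any fixed fraction of the claims above three quarters is PPAD-complete. If it is any fixed number below 100%, then every fixed fraction below one can be guaranteed in polynomial time.

Our scheme establishes tractability only, as its exponent is far too large for practical use. It does suggest a design principle: reserve the load that users generate within their entitlements, and let them compete only for the excess.

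Three questions remain open. First, we do not know where hardness begins for completely full bottlenecks, beyond the fact that fractions below $1/2$ are easy and fractions above $3/4$ are hard. Second, our results do not settle the case in which $\rho<1$ is a constant close to 1 and the band of utilizations has inverse polynomial width. Third, the approximation scheme relies on convexity. It would be interesting to know whether one exists for arbitrary nondecreasing usage, or when the loss is measured in units of resources.
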